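# Optimal Dependence on the Observation Rate in Learning Ising Models from Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An Ising model on $n$ variables with $\ell_1$ width $\lambda$ can be learned from $O(\log n)$ samples even if each entry is observed only with probability $q$. Goel, Kane and Klivans proved this with a bound exponential in $1/q$, and left open both the right dependence on $q$ and the case of unknown, unequal rates. We study the best exponent $\kappa$ for which $O(q^{-\kappa}\log n)$ samples estimate every coupling within $\varepsilon$. For every fixed $\lambda>1$ we prove that $\kappa=(\frac12+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and we determine its joint dependence on $\lambda\ge2$ and $\varepsilon$ up to a constant factor. An efficient algorithm attains these exponents without knowing the rates. For $\lambda<1$ the exponent stays bounded as $\varepsilon\to0$. Missing data therefore create a statistical phase transition at width one.

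## 1 Introduction

Ising models are a standard description of dependence among many binary variables. From complete data their couplings can be estimated efficiently, with a sample size logarithmic in the number of variables, at every temperature [1, 2, 3]. In many data sets, however, each record contains only a small fraction of the variables.

The basic model of this situation is that of *independent failures* [4, 5], in which each entry is observed independently with probability at least $q$. Goel et al. [5] gave an algorithm whose sample size is logarithmic in $n$ and exponential in $1/q$. They posed two open problems: to handle unknown and distinct rates, and to improve the dependence on the rate.

It is tempting to guess that the right dependence is $q^{-2}$. First and second moments are sufficient statistics, and any pair of variables is observed with probability at least $q^2$. The guess is correct when the sample size may be polynomial in $n$.

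In this paper we show that it is wrong when the sample size is subpolynomial in $n$. For every width above one, no fixed power of $1/q$ suffices for all accuracies, whatever the running time. We give an algorithm that needs no knowledge of the rates, and a lower bound that matches its exponent, including the leading constant as $\varepsilon\to0$. Below width one we show that a fixed power does suffice.

We describe the model in Section 2. In Section 3 we define the exponent and discuss earlier results. Section 4 contains the algorithm and the bounds, and Section 5 lists what remains open. The two longer proofs are in Section 6.

## 2 Ising models with independent failures

An *Ising model* is a distribution on $\{\pm1\}^n$, $n\ge2$, of the form

$$P(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big).$$

The *width* of vertex $i$ is $|h_i|+\sum_j|J_{ij}|$, and the width of the model is the largest width of a vertex. Degrees are unrestricted. With $L_i=h_i+\sum_{j\ne i}J_{ij}x_j$ we have $E[x_i\mid x_{-i}]=\tanh L_i$. We often write a coupling $g$ as the proportional factor $1+x_ix_j\tanh g$, and similarly for fields.

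Let $\|\cdot\|$ denote the $L^2(P)$ norm. In a model of width at most $\lambda$, every spin has conditional variance at least $\cosh^{-2}\lambda$ given the others. Hence every affine function $\Delta=u_0+\sum_ju_jx_j$ satisfies

$$|u_j|\le\|\Delta\|\cosh\lambda\qquad(j\ge1).\tag{1}$$

The data are $m$ independent draws from $P$. Entry $j$ of each draw is observed with an unknown probability $q_j\ge q$, independently of everything else.

For a function $F$ on the cube, $|F|_W$ is the sum of the absolute coefficients of its multilinear expansion. This norm is submultiplicative. We take $0<\varepsilon<1$ and write $\ell=\log(1/\varepsilon)$.

## 3 The missingness exponent

**Definition 1 (Missingness exponent)** *Let $m^*(n,\lambda,\varepsilon,q)$ be the least sample size at which some estimator achieves $\max_{i,j}|\hat J_{ij}-J_{ij}|\le\varepsilon$ with probability at least $2/3$, for all models of width at most $\lambda$ and all rates $q_j\ge q$. The exponent $\kappa(\lambda,\varepsilon)$ is the infimum of all $\kappa$ for which there is a constant $C$ such that $m^*\le Cq^{-\kappa}\log n$ for all $n$ and $q$.*

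**Example 1** *Take two spins with no fields and with coupling either $0$ or $3\varepsilon\le\lambda$. Only records that contain both spins are informative, so $\kappa\ge2$.*

### 3.1 Previous work

Hamilton et al. [4] handle independent failures on bounded-degree graphs, with a sample size doubly exponential in the degree. Goel et al. [5] construct an unbiased estimator of the gradient of the interaction screening objective of [2]. They estimate all couplings within $\varepsilon$ from a number of samples proportional to $\varepsilon^{-4}\log n$, with a factor $\exp(O(\lambda/q))$. Their rates must be known, or unknown and all equal.

Jayakumar et al. [6] show that moments of order $O(\lambda)$ suffice for efficient learning. Since low-order moments can be estimated from incomplete records, a result of this kind already yields a polynomial dependence on $1/q$ at fixed accuracy. Our algorithm also works with low-order moments. Its contribution is an estimating function whose order is asymptotically optimal.

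Bresler et al. [7] and Montanari [8] prove that inverting sufficient statistics can be computationally hard. Those results do not bound the sample size. We know of no earlier lower bound on $\kappa$ beyond Example 1.

Our proofs borrow several ideas. We hide a parity by splitting it into shares, as in the private circuits of Ishai et al. [9]. We represent a spin by the phase of a gadget with nearly independent terminals, following Sly [10] and Cai et al. [11]; gadgets built from complete graphs appear in [12, 13]. We compare two Ising models through their Glauber generators, as in [14, 15]. Averaging over the unknown location of a weak signal is standard in detection theory [16].

## 4 Determining the exponent

We first collect three tools, then prove the upper bounds, and finally turn to the lower bound.

### 4.1 Utility lemmas

Let $\hat q_j$ be the fraction of records in which entry $j$ is observed. In each record put $z_j=x_j/\hat q_j$ if the entry is observed and $z_j=0$ otherwise. Define $\hat EF$ by substituting $z$ into the multilinear expansion of $F$ and averaging over records.

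**Lemma 1** *Let $0<\tau<1$ and $m\ge Cs^2q^{-s}\tau^{-2}\log n$, with $C$ an absolute constant. With probability at least $2/3$, every $F$ of degree at most $s$ satisfies $|\hat EF-EF|\le\tau|F|_W$.*

*Proof:* It suffices to treat the at most $(n+1)^s$ monomials. With $q_j$ in place of $\hat q_j$, the estimate from one record is unbiased, and both its absolute value and its second moment are at most $q^{-s}$. Bernstein's inequality and a union bound make all errors at most $\tau/3$. Chernoff's bound gives $|\hat q_j/q_j-1|\le\tau/(8s)$ for all $j$. Returning to $\hat q_j$ therefore multiplies each estimate by $1\pm\tau/3$. □

**Example 2** *Take $s=2$, and output any model of width at most $\lambda$ whose first and second moments are within $\tau$ of the estimates. Its symmetrized Kullback–Leibler divergence from $P$ is the inner product of the parameter difference and the moment difference, which is at most $4n\lambda\tau$. By the chain rule this divergence is at least $\frac12\|L_i'-L_i\|^2\cosh^{-2}\lambda$, where $L_i'$ belongs to the output. By (1), $O(e^{O(\lambda)}n^2\varepsilon^{-4}q^{-2}\log n)$ samples suffice.*

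Fix a vertex $i$. Index vectors $w$ by $0$ and the vertices $j\ne i$, and set $x_0=1$. Let $w^*$ be the coefficient vector of $L_i$, and put $\Delta_w=w\cdot x-L_i$.

**Lemma 2** *Suppose that a vector field $G$ on the ball $|w|_1\le\lambda$ satisfies $|G(w)|_\infty\le\Gamma$ and*

$$\langle G(w),w-w^*\rangle\ge a\|\Delta_w\|^2-\xi,$$

*where $a,\xi>0$. After $T\ge2(\lambda\Gamma/\xi)^2\log(2n)$ steps of exponentiated gradient with $G$, the average iterate $\bar w$ satisfies $\|\Delta_{\bar w}\|^2\le2\xi/a$.*

*Proof:* The regret bound for exponential weights on the $2n$ vertices of the ball [17, Theorem 2.2] gives

$$\frac1T\sum_t\langle G(w_t),w_t-w^*\rangle\le\lambda\Gamma\sqrt{2\log(2n)/T}\le\xi.$$

Apply the hypothesis and the convexity of $w\mapsto\|\Delta_w\|^2$. □

Interaction screening uses the estimating function $x_ie^{-x_iw\cdot x}$. It remains valid after multiplication by any positive function of $|w\cdot x|$. This freedom lets a polynomial of degree $D$ reach accuracy of order $2D+1$. We use

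$$\psi_D(z)=\frac1{(2D)!}\int_0^\infty t^D(t-2z)^De^{-t}\,dt,$$

the numerator of the classical diagonal Padé approximant of $e^{-2z}$ [18].

**Lemma 3** *Write $\psi_D(z)=\sum_la_lz^l$. Then $\sum_l|a_l|\lambda^l\le e^\lambda$. There is an even function $\phi$ such that, for $|z|\le\lambda$,*

$$\phi(z)\ge e^{-\lambda},\qquad|\psi_D(z)-\phi(z)e^{-z}|\le\eta_D:=2\lambda^{2D+1}/(2D)!.$$

*Proof:* The coefficients alternate in sign, so the sum equals $\psi_D(-\lambda)$. It is at most $e^\lambda$ because $t(t+2\lambda)\le(t+\lambda)^2$.

Put $\phi(z)=e^{-|z|}\psi_D(-|z|)\ge e^{-|z|}$. The error vanishes for $z\le0$. The substitution $s=t-z$ gives

$$e^z\psi_D(z)=\frac1{(2D)!}\int_{-z}^\infty(s^2-z^2)^De^{-s}\,ds.$$

For $z>0$ the error is therefore $\frac{e^{-z}}{(2D)!}\int_{-z}^z(s^2-z^2)^De^{-s}ds$, whose absolute value is at most $\eta_D$. □

**Example 3** *We have $\psi_1(z)=1-z$, which gives least squares. As $D\to\infty$, $\psi_D(z)\to e^{-z}$, which gives interaction screening.*

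### 4.2 Learning algorithm

Let $D=D(\lambda,\varepsilon)$ be the least positive integer with $\eta_D\le\varepsilon e^{-3\lambda}/2$. Stirling's formula gives

$$D=\Big(\frac12+o(1)\Big)\frac{\ell}{\log\ell}\ \text{ for fixed }\lambda,\qquad D=O\Big(\lambda+\frac{\ell}{\log(e+\ell/\lambda)}\Big)\ \text{ for }\lambda\ge1.\tag{2}$$

> **Algorithm** PS
>
> 1. Compute the frequencies $\hat q_j$ and the rescaled records $z$.
> 2. For each vertex $i$, run exponentiated gradient on $|w|_1\le\lambda$ with
> $$G(w)_j=-\hat E\big[x_jx_i\,\psi_D(x_i\,w\cdot x)\big].$$
> 3. Return $\hat J_{ij}=\bar w_j$, where $\bar w$ is the average iterate for vertex $i$.

Figure 1: Padé screening.

**Theorem 1** *With $m=O(D^2e^{12\lambda}\varepsilon^{-4}q^{-(D+2)}\log n)$ samples, Algorithm PS estimates every coupling within $\varepsilon$ with probability at least $2/3$. It uses $(nm)^{O(1)}$ arithmetic operations, with an absolute exponent.*

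*Proof:* Apply Lemma 1 with $s=D+2$ and $\tau=\varepsilon^2e^{-6\lambda}/16$. By Lemma 3, each function inside $\hat E$ has $|\cdot|_W\le e^\lambda$. Thus $|G|_\infty\le2e^\lambda$, and replacing $\hat E$ by $E$ changes $\langle G(w),w-w^*\rangle$ by at most $2\lambda e^\lambda\tau$. Also

$$E[x_ie^{-x_iw\cdot x}\mid x_{-i}]=-\sinh\Delta_w/\cosh L_i.$$

Since $\phi$ is even and $t\sinh t\ge t^2$, Lemma 3 gives

$$\langle G(w),w-w^*\rangle\ge e^{-2\lambda}\|\Delta_w\|^2-\eta_D\|\Delta_w\|-2\lambda e^\lambda\tau\ge\tfrac12e^{-2\lambda}\|\Delta_w\|^2-\tfrac14\varepsilon^2e^{-4\lambda}.$$

Lemma 2 yields $\|\Delta_{\bar w}\|\le\varepsilon e^{-\lambda}$ within $O(m)$ steps, and (1) gives the stated accuracy.

To evaluate $G$, note that $(w\cdot x)^l/l!$ is the coefficient of $t^l$ in

$$e^{tw_0}\prod_{v\ne0,i}\big(\cosh(tw_v)+x_v\sinh(tw_v)\big).$$

Multiply by $x_jx_i^{l+1}$, reduce the squares of $x_j$ and $x_i$, and substitute $z$. Multiplying the power series up to degree $D$ takes $O(nD^2)$ operations. □

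In particular, if every nonzero coupling has absolute value above $2\varepsilon$, thresholding recovers the graph.

### 4.3 Models of width below one

When $\lambda<1$, the order of the moments need not grow with the accuracy.

**Theorem 2** *For $\lambda<1$ there is an integer $s=O(\log\frac2{1-\lambda})$ such that $m^*=O(s^2\varepsilon^{-4}q^{-s}\log n)$ for all $\varepsilon$. If $\lambda$ is below an absolute constant, one can take $s=2$.*

The estimator matches moments, and we make no claim about its running time. The proof is in Section 6.1.

### 4.4 Lower bound

We start with two small distributions that differ in one coupling but have the same low-order marginals. Under $P_0$, let $x_1,x_2$ be independent uniform signs. Given these, let $y_1,\dots,y_{2K}$ be independent signs, the first $K$ with mean $\theta x_1$ and the others with mean $\theta x_2$. This is an Ising model consisting of two stars.

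**Definition 2 (Stability)** *A function $f(y)$ is $k$-stable if $E_0[f\mid x_1,x_2,y_I]=x_1x_2$ whenever $|I|\le k$.*

If $f$ is $k$-stable and $0<\alpha\le1/(2\max|f|)$, define

$$P_1=P_0\cdot\frac{(1+\alpha x_1x_2)(1-\alpha f(y))}{1-\alpha^2}.\tag{3}$$

The density has conditional mean one given $(x_1,x_2,y_I)$. Hence $P_1$ is a distribution, and it agrees with $P_0$ on $(x_1,x_2,y_I)$ for every $|I|\le k$.

**Lemma 4** *Let $k\ge1$.*

*(i) For $K=2k+1$ and any $\theta\in(0,1)$, there is a $k$-stable $f$ with $|f|\le(2/\theta)^{2k+2}$.*

*(ii) For $K=4k+1$ and $\theta^2=199/200$, there is a $k$-stable $f$ with $|f|\le4$.*

*Proof:* Let $Q(s,t)$ be a polynomial of degree at most $K$ in each variable. Its polarization $\tilde Q(y)$ replaces $s^it^l$ by the average of all products of $i$ distinct variables from the first group and $l$ from the second. On the cube, $|\tilde Q|$ is at most the sum of the absolute coefficients of $Q$.

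Suppose that $Q-\operatorname{sgn}(st)$ and its derivatives of order at most $k$ vanish at the four points $(\pm\theta,\pm\theta)$. By symmetry, each partial derivative of $\tilde Q$ at $(s\mathbf1,t\mathbf1)$ is a multiple of the corresponding derivative of $Q$. By multilinearity, $E_0[\tilde Q\mid x_1,x_2,y_I]$ is the value of $\tilde Q$ at a point differing from $(\theta x_1\mathbf1,\theta x_2\mathbf1)$ only in $I$. Taylor expansion in these coordinates shows that $\tilde Q$ is $k$-stable.

(i) Write $(1-v)^{-1/2}=\sum_ic_iv^i$, and put $\xi=s/\theta$, $\zeta=t/\theta$. Near $\xi=\pm1$ we have $\operatorname{sgn}\xi=\xi\sum_ic_i(1-\xi^2)^i$. Hence

$$Q=\xi\zeta\sum_{i+l\le k}c_ic_l(1-\xi^2)^i(1-\zeta^2)^l$$

has the required vanishing. Its degree is $2k+1$ in each variable and $2k+2$ in total. Since $c_i>0$ and $\sum_{i+l=r}c_ic_l=1$, its absolute coefficients in $(s,t)$ sum to at most $2^{k+1}\theta^{-2k-2}$.

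(ii) Let $\delta=1/200$, and let $\varphi(s)$ be the mean of the majority of $K$ independent signs of mean $s$. This is an odd polynomial whose polarization is the majority function, and

$$1-\varphi(s)=2\sum_{j\ge2k+1}\binom Kj\Big(\frac{1-s}2\Big)^j\Big(\frac{1+s}2\Big)^{K-j}.$$

For complex $|v|\le\delta$, the number $s=\sqrt{\theta^2+v}$ satisfies $|1-s|\le2\delta$. Thus $(1-\varphi(s))/s=\sum_ig_iv^i$ is bounded by $4\cdot3^K\delta^{2k+1}$ on this disc. Cauchy's estimate gives $|g_i|\le4\cdot3^K\delta^{2k+1-i}$.

Put $r(s)=s\sum_{i\le k}g_i(s^2-\theta^2)^i$. Its absolute coefficients sum to at most $24\delta(162\delta)^k\le1$. The odd polynomial $\varphi+r$ agrees with $\operatorname{sgn}$ through order $k$ at $\pm\theta$. Take $Q=(\varphi+r)(s)\,(\varphi+r)(t)$. □

The distribution $P_1$ is not an Ising model, because of the factor $1-\alpha f(y)$. The main work is to produce this factor from pairwise interactions that cannot be detected in incomplete records. Sections 6.2 and 6.3 do this and prove the following.

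**Theorem 3** *Let $\lambda>1$. There is $c>0$, depending only on $\min(\lambda,2)$, with the following property. Suppose that $f$ is $k$-stable for some $k\ge1$, and that*

$$K\operatorname{artanh}\theta\le c\lambda,\qquad\varepsilon\le\frac1{6\max|f|}.$$

*Then there is $C$ such that $m^*(n,\lambda,\varepsilon,q)>q^{-k}$ for all sufficiently small $q$ and all $n\ge q^{-C}$. This holds even if all rates equal $q$ and are known.*

We can now state the main result.

**Theorem 4** *(i) For $\lambda<1$, $\kappa(\lambda,\varepsilon)=O(\log\frac2{1-\lambda})$ uniformly in $\varepsilon$.*

*(ii) For each fixed $\lambda>1$, as $\varepsilon\to0$,*

$$\kappa(\lambda,\varepsilon)=\Big(\frac12+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

*(iii) For $\lambda\ge2$ and $\varepsilon\le1/24$, with absolute implied constants,*

$$\kappa(\lambda,\varepsilon)=\Theta\Big(\lambda+\frac{\ell}{\log(e+\ell/\lambda)}\Big).$$

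*Proof:* The upper bounds follow from Theorems 1 and 2 and Eq. (2). Whenever Theorem 3 applies, taking $n=\lceil q^{-C}\rceil$ and letting $q\to0$ gives $\kappa\ge k$.

For $k\ge\lambda$, use Lemma 4(i) with $\theta=\tanh(c\lambda/K)$. We obtain $\kappa\ge k$ whenever

$$(2k+2)\log(C'k/\lambda)+\log6\le\ell,\tag{4}$$

where $C'$ depends only on $c$. This proves (ii).

In (iii), $c$ is absolute. Lemma 4(ii) and Example 1 give $\kappa=\Omega(\lambda)$. Let $k=\lfloor c'\ell/\log(e+\ell/\lambda)\rfloor$ for a small absolute $c'$. If $k\ge\lambda$, it satisfies (4). Otherwise the bound $\Omega(\lambda)$ is already of the claimed order. □

## 5 Conclusion

We have determined the power of $1/q$ needed to estimate the couplings of an Ising model under independent failures. It is bounded below width one and grows without bound with the accuracy above width one. Unknown and unequal rates do not change its leading order.

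Three questions remain. We do not treat the critical width $\lambda=1$. Our lower bound requires $q$ to be small in terms of $\lambda$ and $\varepsilon$. Finally, the hard models contain many very weak edges. Theorem 1 applies to graph recovery under a minimum edge strength, but Theorem 3 does not, and a smaller exponent may be possible there.

## 6 Supplementary Material

### 6.1 Proof of Theorem 2

Let $\partial_jF=(F|_{x_j=1}-F|_{x_j=-1})/2$, and define

$$[F]_1=\sum_j|\partial_jF|_\infty,\qquad[F]_2=\sum_j[\partial_jF]_1.$$

We have $[FG]_1\le|F|_\infty[G]_1+|G|_\infty[F]_1$. The Glauber generator of an Ising model is

$$\mathcal Lg=\sum_j(\tanh L_j-x_j)\,\partial_jg.$$

It is irreducible with stationary law $P$, so the equation $-\mathcal Lg=F-EF$ has a solution for every $F$.

**Lemma 5** *If the width is at most $\lambda<1$, this solution satisfies*

$$[g]_1\le\frac{[F]_1}{1-\lambda},\qquad[g]_2\le\frac{[F]_2+[g]_1}{2(1-\lambda)}.$$

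*Proof:* Consider more generally $(a-\mathcal L)g=F$ with $a\ge0$. Let $\mathcal L^{(l)}$ be the generator of the model with $x_l$ fixed to $1$, which also has width at most $\lambda$. The discrete product rule gives

$$(a+1-\mathcal L^{(l)})\partial_lg=\partial_lF+\sum_{j\ne l}\partial_l(\tanh L_j)\,(\partial_jg)|_{x_l=-1}.\tag{5}$$

By the maximum principle,

$$(a+1)|\partial_lg|_\infty\le|\partial_lF|_\infty+\sum_j|J_{jl}|\,|\partial_jg|_\infty.$$

Summing over $l$ gives $(a+1-\lambda)[g]_1\le[F]_1$. The case $a=0$ is the first claim.

When $a=0$, Eq. (5) is itself an equation of the same form for $\partial_lg$, with constant $1$ in place of $a$. Since $[\partial_l\tanh L_j]_1\le\lambda|J_{jl}|$, the bound just proved gives

$$(2-\lambda)[\partial_lg]_1\le[\partial_lF]_1+\sum_j|J_{jl}|\big([\partial_jg]_1+\lambda|\partial_jg|_\infty\big).$$

Summing over $l$ proves the second claim. □

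*Proof of Theorem 2:* Let $s$ be even, let $p$ be the Taylor polynomial of $\tanh$ of degree $s-1$, and put $r=\tanh-p$. Let

$$\omega=\sup_{[-\lambda,\lambda]}|r'|+\sup_{[-\lambda,\lambda]}|r''|.$$

The radius of convergence is $\pi/2$, so $\omega=O((3/4)^s)$. For $s=2$ we also have $\omega\le3\lambda$.

Output any model of width at most $\lambda$ whose moments of order at most $s$ are within $\tau$ of their estimates. On the event of Lemma 1 such a model exists, and its moments are within $2\tau$ of the true ones. Mark its quantities with primes, and let $\rho=\max_j\|L_j'-L_j\|$.

For any $F$, solve $-\mathcal L'g=F-E'F$. Since $E\mathcal Lg=0$, Lemma 5 gives

$$|(E-E')F|=|E(\mathcal L-\mathcal L')g|\le\rho\,[F]_1/(1-\lambda).\tag{6}$$

Choose $i$ attaining $\rho$, and write $\Delta=L_i'-L_i=u_0+\sum_ju_jx_j$. By (1), $|u_j|\le2\rho$ for $j\ge1$. The conditional mean of $x_i$ in the two models gives

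$$\rho^2\cosh^{-2}1\le E[\Delta(\tanh L_i'-\tanh L_i)]=(E-E')[\Delta(\tanh L_i'-x_i)].$$

Put $F=r(L_i')-E'r(L_i')$. The function $\Delta(\tanh L_i'-x_i-F)$ has degree at most $s$. Its $|\cdot|_W$ norm is bounded by an absolute constant, because $|p(L_i')|_W\le\tan1$. Hence

$$\rho^2\cosh^{-2}1\le O(\tau)+(E-E')[\Delta F].\tag{7}$$

Solve $-\mathcal L'g=F$, and let $\sigma_j=\cosh^{-2}L_j$. Conditioning on $x_{-j}$ gives $-E[\Delta\mathcal Lg]=\sum_{j\ge1}u_jE[\sigma_j\partial_jg]$, and likewise for the fitted model. Therefore

$$(E-E')[\Delta F]=E[\Delta(\mathcal L-\mathcal L')g]+\sum_{j\ge1}u_jE[(\sigma_j-\sigma_j')\partial_jg]+\sum_{j\ge1}u_j(E-E')[\sigma_j'\partial_jg].$$

The first term is at most $\rho^2[g]_1$ by Cauchy–Schwarz. The second is at most $2\rho^2[g]_1$, as $\cosh^{-2}$ is $1$-Lipschitz. By (6), the third is at most $2\rho^2([g]_1+[g]_2)/(1-\lambda)$.

Since $[F]_1+[F]_2\le\omega$, Lemma 5 bounds the total by $O(\omega\rho^2/(1-\lambda)^3)$. For $s$ as in the theorem, this is at most half the left side of (7). Thus $\rho=O(\sqrt\tau)$. Take $\tau$ to be a small multiple of $\varepsilon^2$ and apply (1). □

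### 6.2 Reducing the width

We show that a model of any width above one can imitate strong interactions, with an overhead polylogarithmic in the inverse error. Put

$$\beta=\frac{1+\min(\lambda,2)}2,\qquad\gamma=\beta-1,$$

so that $\beta>1$ and $\beta+\gamma\le\lambda$. Let $\mu_*>0$ solve $\mu_*=\tanh(\beta\mu_*)$. Constants in this subsection depend only on $\beta$. Write $Q_\mu$ for the law of independent signs of mean $\mu$.

**Lemma 6** *For $t\ge1$ and $0<\eta<1/2$ there is an Ising model of width at most $\lambda$ on $\operatorname{poly}(t,\log(1/\eta))$ spins with $t$ designated terminals, each of width at most $\beta$. The law of the terminals is pointwise $(1\pm\eta)\frac12(Q_\mu+Q_{-\mu})$ for some $\mu\in[\mu_*/2,1)$.*

*Proof:* First consider a clique of $M$ spins with couplings $\beta/M$. Let $\bar x$ be its average spin. The sum of $\beta\bar x^2/2$ and the binary entropy of $(1+\bar x)/2$ has exactly two global maxima, at $\pm\mu_*$, and both are nondegenerate. The usual bounds on binomial coefficients give

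$$\Pr\big(\big||\bar x|-\mu_*\big|>M^{-1/3}\big)\le CM^2e^{-cM^{1/3}}.$$

Given $\bar x$, any $t_0$ specified spins are drawn without replacement. Outside the event above, each successive conditional probability is within $O(M^{-1/3}+t_0/M)$ of its value under $Q_{\mu_*\operatorname{sgn}\bar x}$. Also $Q_{\pm\mu_*}\ge c^{t_0}$ pointwise. For $M=\operatorname{poly}(t_0/\epsilon_0)$ their law is consequently

$$W\cdot\tfrac12(Q_{\mu_*}+Q_{-\mu_*}),\tag{8}$$

where $W$ is an even function with values in $1\pm\epsilon_0$.

To reduce the error, arrange $tG$ cliques in a cycle, where $G=\lceil C\log(t/\eta)\rceil$. In each clique designate $s$ left spins, $s$ right spins and one spare spin. Match the right spins of each clique to the left spins of the next, with coupling $\gamma$. The terminals are the spare spins of every $G$th clique. Use (8) with $t_0=2s+1$ and $\epsilon_0=\mu_*/(10tG)$.

Expand the mixture (8) in every clique, giving clique $i$ a sign $v_i$. The product of the functions $W$ lies in $[1/2,2]$. Without them, summing the matched spins gives $\prod_i(1+\rho v_iv_{i+1})^s$, where $\rho=\mu_*^2\tanh\gamma$. For each terminal configuration, the total weight of the nonconstant sequences $v$, relative to that of the constant ones, is thus at most

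$$4\cdot2^{tG}\Big(\frac2{1-\mu_*}\Big)^t\Big(\frac{1-\rho}{1+\rho}\Big)^s.$$

This is below $\eta/10$ for some $s=O(tG)$.

Now take $v\equiv1$. Let $A_\sigma(a,b)$ be the weight of one clique and its incoming matching, summed over its left spins. Here $a$ denotes the previous right spins, $b$ its own right spins and $\sigma$ its spare spin. Then

$$A_\sigma(a,b)=(1\pm\epsilon_0)\,u(a)\,Q_{\mu_*}(\sigma)\,Q_{\mu_*}(b)\tag{9}$$

for a positive function $u$. With $A=A_++A_-$, the weight of the terminal configuration $(\sigma_1,\dots,\sigma_t)$ is $\operatorname{tr}\prod_i(A_{\sigma_i}A^{G-1})$.

Let $\xi>0$ be the right Perron vector of $A$, with eigenvalue $\Lambda$. By (9), any two rows of the stochastic matrix $R(a,b)=A(a,b)\xi(b)/(\Lambda\xi(a))$ are entrywise within a factor two. Hence $R$ contracts total variation by $1/2$, and its stationary law $\pi$ satisfies

$$|R^{G-1}(a,b)-\pi(b)|\le2^{2-G}\max_cR(c,b)\le2^{3-G}\pi(b).$$

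Put $\zeta=\pi/\xi$. Then $A^{G-1}=(1\pm2^{3-G})\Lambda^{G-1}\xi\zeta^{\mathsf T}$ entrywise. The trace is therefore proportional to

$$(1\pm2^{3-G})^t\prod_i\zeta^{\mathsf T}A_{\sigma_i}\xi.$$

The last product is proportional to some $Q_\mu$. By (9), $|\operatorname{artanh}\mu-\operatorname{artanh}\mu_*|\le\operatorname{artanh}\epsilon_0$, so $\mu\ge\mu_*/2$. The case $v\equiv-1$ is symmetric. Normalizing proves the claim. □

**Lemma 7** *Let $H$ be an Ising model on $n_0$ vertices, and let $U$ be a set of vertices, called kept. Suppose that every other vertex has degree and width at most $V$. For $0<\eta<1/2$ there is an Ising model $H'$ in which each $v\notin U$ is replaced by a block of $\operatorname{poly}(V,\log(n_0/\eta))$ spins, with the following properties.*

*(i) Block spins have width at most $\lambda$. Fields and couplings inside $U$ are unchanged. The total absolute coupling from $u\in U$ to the blocks is at most $C_0\sum_{v\notin U}|J_{uv}|$, where $C_0=4/\mu_*$.*

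*(ii) Up to total variation $\eta$, a sample of $H'$ is obtained by drawing $x$ from $H$, keeping $x_U$, and generating the blocks through a random channel. The channel does not depend on the couplings inside $U$. The joint law of any set of blocks depends on $x$ only through the corresponding vertices and their neighbors.*

*Proof:* Use Lemma 6 for every block, with $t=O(V+1)$ and error $\eta/(8n_0)$. Split each coupling or field involving a vertex outside $U$ into as few equal pieces as possible, each of absolute value at most $\operatorname{artanh}(\frac14\mu_*^2\tanh\gamma)$. Implement a piece $J$ on unused terminals by a coupling or field $g$, where

$$\tanh J=\mu^2\tanh g\quad\text{between two blocks},\qquad\tanh J=\mu\tanh g\quad\text{otherwise}.$$

Then $|g|\le\gamma$. For a piece incident to $U$, also $|g|\le2|\tanh g|\le C_0|J|$. This proves (i).

Replace the terminal law of each isolated block by $\frac12(Q_\mu+Q_{-\mu})$, retaining the conditional law of its other spins. This changes the law of $H'$ by at most $\eta$ in total variation. Introduce the sign of each mixture as a variable $x_v$. Summing out the terminals gives exactly the factors of $H$.

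Given $x$, terminals belonging to different pieces are independent, and their laws depend only on the endpoints of their piece. An unused terminal depends only on its own $x_v$. The remaining spins of a block depend only on its terminals. This is the required channel. □

### 6.3 Proof of Theorem 3

Take $c=1/(2C_0)$. Below, constants may depend on $\lambda,k,K,f,\varepsilon$, and all limits are as $q\to0$. Put $\alpha=\tanh3\varepsilon$, so that (3) applies, and expand

$$\log(1-\alpha f(y))=c_\emptyset+\sum_{S\ne\emptyset}c_S\chi_S(y),\qquad\chi_S(y)=\prod_{l\in S}y_l.$$

We store each parity $\chi_S$ in many registers, each of which contributes a small part of the field $c_S$.

**Parameters.** Let $m=\lfloor q^{-k}\rfloor$ and $j=k+1$. Fix $\theta_0\in(0,1)$ with $C_0\operatorname{artanh}\theta_0\le1/2$. Let $r$ be the least integer with

$$b:=2^{-r}\le\big(\theta_0/(4mj)\big)^j.$$

Set

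$$d=j+r,\qquad B=\theta_0^jb,\qquad N=\Big\lceil\frac{\max_{S\ne\emptyset}|c_S|}{bB}\Big\rceil,\qquad M=\lceil4^KN/q\rceil.$$

Thus $d=\Theta(\log(1/q))$, in particular $d\ge2K$, and $N=O(b^{-2})$. Define $A_S$ by $N\operatorname{artanh}(A_SB)=c_S$. Then $|A_S|\le b$. We can therefore choose $\delta_{S,1},\dots,\delta_{S,j}$ with

$$|\delta_{S,l}|\le1/(4mj),\qquad\theta_0^j\prod_l\delta_{S,l}=A_S.$$

**Construction.** We first allow hard parity constraints. Start from $P_0$, and add the following for every nonempty $S\subseteq\{1,\dots,2K\}$.

1. Add *registers* $z^0,\dots,z^N\in\{\pm1\}^d$. Entry $l$ of $z^0$ is the variable $y_l$ if $l\in S$, and the constant $1$ otherwise. The other registers consist of new variables and are called *active*.
2. Between $z^{i-1}$ and $z^i$, add a $d\times d$ matrix of signs. Constrain its row products to equal $z^{i-1}$ and its column products to equal $z^i$.
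3. For each active register $z$, add the factors $1+z_l/2$ for $l>j$. For $l\le j$, add a *copy* $t_l$ with factor $1+\theta_0z_lt_l$.
4. For each active register, add $M$ separate *decoys*. A decoy has signs $e_1,\dots,e_j$ constrained to have product $1$, and copies $s_l$ with factors $1+\theta_0e_ls_l$.

Call this distribution $H_0$. Let $\pi$ select one decoy for each active register. Obtain $H_\pi$ by adding the factor $1+\alpha x_1x_2$ and, between each active register and its selected decoy, the factor

$$\prod_{l\le j}(1+\delta_{S,l}t_ls_l).\tag{10}$$

**Step 1: the marginal laws.** For an active register write $Z=\prod_{l\le d}z_l$ and $T=\prod_{l\le j}t_l$. In an isolated decoy, every proper subset of the $s_l$ is uniform and $E\prod_ls_l=\theta_0^j$. Averaging (10) over the decoy thus gives $1+A_ST$.

Define $H_1$ by replacing every factor (10) in $H_\pi$ with $1+A_ST$. Then $H_1$ and all $H_\pi$ have the same normalizing constant. Under both $H_0$ and $H_1$, the decoys have their isolated laws and are independent of everything else.

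A matrix with prescribed row and column products exists exactly when the two registers have equal products. In that case there are $2^{(d-1)^2}$ such matrices. The matrices therefore impose exactly the conditions $Z=w$, where $w=\chi_S(y)$.

Let $\nu$ be the law of $(z,t)$ given by the factors in item 3 alone. Under $\nu$ the indices $l$ are independent, and

$$E_\nu Z=E_\nu T=0,\qquad E_\nu ZT=B.$$

Given $(x_1,x_2,y)$, the active registers with their copies are independent. Each has density

$$\frac{(1+wZ)(1+AT)}{1+ABw}\tag{11}$$

with respect to $\nu$, where $A=0$ under $H_0$ and $A=A_S$ under $H_1$. Since $(1+A_SBw)^N\propto e^{c_Sw}$, the law of $(x_1,x_2,y)$ is $P_0$ under $H_0$ and $P_1$ under $H_1$.

**Step 2: conversion to Ising models.** Each constraint says that the number $v$ of negative signs, among at most $d+1$ signs, is even. Introduce $\lceil\log_2d\rceil$ auxiliary bits encoding an integer $v'$, and replace the constraint by $\exp(-\Lambda(v-2v')^2)$. This is an Ising factor. If the constraint holds, it equals $1$ for exactly one auxiliary assignment. In every other case it is at most $e^{-\Lambda}$. We include that unique assignment in $H_0$, $H_1$ and $H_\pi$.

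Negating any collection of constraints only changes signs of $w$ or $A_S$ in the register factors $1+A_SBw$. It therefore multiplies the normalizing constant by at most $C_1=\exp(2\sum_S|c_S|)$. Deleting $i$ constraints multiplies it by at most $C_12^i$.

Write each soft factor as its hard indicator plus a remainder, and expand the product. If $n_0=q^{-O(1)}$ bounds the numbers of variables and constraints, the terms containing a remainder have relative weight at most

$$C_1\big((1+4de^{-\Lambda})^{n_0}-1\big).$$

This is at most $q/m$ for some $\Lambda=O(\log(1/q))$.

Apply Lemma 7 with error $q/m$, keeping $x_1,x_2$ and all copies $t_l,s_l$. All other vertices have degree and width $\operatorname{polylog}(1/q)$. Hence blocks have size $\operatorname{polylog}(1/q)$, and the resulting models have $q^{-O(1)}$ spins. Add isolated spins to reach any larger $n$.

Stability implies $\max|f|\ge1$, so $3\varepsilon\le1/2$. The widths of $x_1,x_2$ are thus at most $3\varepsilon+\lambda/2\le\lambda$. Each copy has width at most $1/2+\operatorname{artanh}(1/8)<1$. All the models therefore have width at most $\lambda$. The coupling $J_{12}$ is $0$ in the model built from $H_0$ and $3\varepsilon$ in every model built from an $H_\pi$.

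The models differ only in couplings between kept vertices, so they share one channel. At a total variation cost of $O(q)$ over all $m$ records, we may generate the data by applying this channel, followed by erasure, to samples from $H_0$ or $H_\pi$.

**Step 3: the selected decoys cannot be found.** Choose $\pi$ uniformly, once for all records. The likelihood ratio of the resulting mixture with respect to $H_1^{\otimes m}$ is

$$\prod_{\text{active registers}}\ \frac1M\sum_{i=1}^MY_i,\qquad Y_i=\prod_{\text{records}}\frac{\prod_l(1+\delta_{S,l}t_ls_l^{(i)})}{1+A_ST}.$$

Given everything except the decoys, all the $Y_i$, across all registers, are independent with mean one. They satisfy

$$0\le Y_i\le e^{1/4}(1-1/(4m))^{-m}\le2,$$

so their variances are at most one. The $\chi^2$ divergence is at most $(1+1/M)^{4^KN}-1\le e^q-1$. It remains to compare the observations produced from $H_0$ and from $H_1$.

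**Step 4: what one record reveals.** The *cell* of a register entry consists of that entry, its copy if it has one, the rows and columns that it constrains, and their auxiliary bits. For $y_l$ we take the union over all $S\ni l$. Call an entry *exposed* if a kept vertex of its cell, or a spin in a block of its cell, is observed.

Exposure depends only on the erasure pattern and has probability at most

$$p=q\operatorname{polylog}(1/q).$$

Distinct entries of one register have disjoint cells, as do distinct $y_l$. Within each of these families, exposures are independent. The probability that some register is entirely exposed is at most

$$4^K(N+1)p^d=O(4^rp^{j+r})=O(p^j).$$

Fix a pattern in which this does not happen. By Lemma 7(ii), the observation can be generated from $x_1,x_2$, the decoys and the contents of the exposed cells. Indeed, these contain all neighbors of every vertex whose block is partly observed. For a matrix entry, this holds because both its row and its column are then exposed.

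Given the registers, the matrices are independent and uniform. The law of the exposed rows and columns of a matrix depends only on the exposed register entries. To see this, take two admissible pairs of registers that agree on the exposed entries. Their entrywise ratios are trivial at exposed indices and have equal products. Some row and some column are unexposed. Hence there is a matrix that has these ratios as its row and column products and equals $1$ on all exposed rows and columns. Entrywise multiplication by it is a bijection between the two sets of admissible matrices, and it preserves their exposed parts.

Auxiliary bits are functions of their row or column. The observation can therefore be generated, by the same rule under $H_0$ and $H_1$, from the erasure pattern, $x_1,x_2$, and the exposed entries with their copies.

**Step 5: the active registers reveal almost nothing.** Fix the pattern and an active register. Let $\mathcal F$ be generated by its exposed entries and their copies. Let $I=1$ if all of its first $j$ entries are exposed, and $I=0$ otherwise. Let $u$ be the number of unexposed entries among the remaining $r$. Independence under $\nu$ gives

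$$|E_\nu[Z\mid\mathcal F]|\le I2^{-u},\qquad|E_\nu[T\mid\mathcal F]|\le I,\qquad|E_\nu[ZT\mid\mathcal F]|\le2^{-u}.$$

Also $|A|\le b$ and $B\le2^{-u}$. By (11), the density of the exposed part with respect to $\nu$ differs from one by at most

$$2I(2^{-u}+b)+4b\,2^{-u}.$$

Now average over the pattern. The variables $I$ and $u$ are independent, $EI\le p^j$, and since $pr\to0$,

$$E4^{-u}\le(1/4+p)^r\le2b^2.$$

The expected $\chi^2$ divergence, and hence the expected Kullback–Leibler divergence, is thus $O(p^jb^2+b^4)$.

There are $O(b^{-2})$ active registers. Given the patterns and the values of $(x_1,x_2,y)$, they are independent within and across records. The total expected divergence is

$$O(mp^j+mb^2)=o(1).$$

By Pinsker's inequality we may, under either hypothesis, replace their exposed parts by draws from $\nu$ that are independent of $(x_1,x_2,y)$. The total variation cost is $o(1)$.

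**Step 6: conclusion.** Only $x_1,x_2$ and the exposed $y_l$ can now distinguish the hypotheses. By (3), their laws agree unless more than $k$ of the $y_l$ are exposed. The probability that this event, or the event excluded in Step 4, occurs in some record is

$$O(mp^{k+1})=q\operatorname{polylog}(1/q)=o(1).$$

Combining the steps, the data from the model with $J_{12}=0$ are within $o(1)$ in total variation of the data from a mixture of models with $J_{12}=3\varepsilon$. An estimator as in Definition 1 would force this distance to be at least $1/3$. Hence $m^*>\lfloor q^{-k}\rfloor$, and so $m^*>q^{-k}$. □

## References

[1] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[2] M. Vuffray, S. Misra, A. Lokhov, and M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

[3] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

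[4] L. Hamilton, F. Koehler, and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NeurIPS*, 2017.

[5] S. Goel, D. M. Kane, and A. R. Klivans. Learning Ising models with independent failures. *COLT*, 2019. arXiv:1902.04728.

[6] A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov, and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

[7] G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. *NeurIPS*, 2014.

[8] A. Montanari. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 2015.

[9] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. *CRYPTO*, 2003.

[10] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[11] J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič, and E. Vigoda. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *Journal of Computer and System Sciences*, 2016.

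[12] A. Galanis, A. Kalavasis, and A. V. Kandiros. On sampling from Ising models with spectral constraints. *RANDOM*, 2024.

[13] A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

[14] G. Bresler and D. Nagaraj. Stein's method for stationary distributions of Markov chains and application to Ising models. *Annals of Applied Probability*, 2019.

[15] G. Reinert and N. Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Annals of Applied Probability*, 2019.

[16] Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[17] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[18] G. A. Baker and P. Graves-Morris. *Padé Approximants*. Cambridge University Press, second edition, 1996.
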